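# On the existence of optimal limit cycles for finite–control–set MPC, with a sharp ripple bound for a power amplifier

Claude

*Autonomous unpublished manuscript*

**Abstract—** Limit cycle tracking finite–control–set model predictive control (FCS–MPC) first selects a periodic steady state and then steers the plant to it. This paper shows that the first step cannot be made exact in general, even for Schur stable linear plants with rational data, two binary inputs and one output. We construct such plants for which an aperiodic switching sequence is strictly better than every limit cycle in mean absolute error, in peak error, and in ripple at zero mean error. We then prove that the existence of an optimal limit cycle is undecidable, even if the optimal value is known and only the output matrix varies. These plants have high order, and the results concern exact optimality. In contrast, for the power amplifier of Xu, Damsma and Lazar, we prove that their period–six cycle has the least sampled ripple among all switching sequences with a mean output current of 6 A.

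## I. INTRODUCTION

In high–precision power electronics, a switching controller is judged largely by its steady–state ripple. One way to control the ripple is to design the steady state in advance. In [1], optimal limit cycles of a given period are computed and stabilized for switched affine systems, and [2] extends their stabilization to uncertain systems. In [3], Xu, Damsma and Lazar use such a cycle as the reference of FCS–MPC for a Schur stable linear plant. They prove convergence under a feasibility assumption, and find a cycle of period six with a ripple of 2.6153 mA for an industrial amplifier. In [4], recursive feasibility is obtained, provided that a cycle satisfying the constraints exists. The evident way to improve these designs is to search over longer periods, which raises the question of whether that search ever ends.

Earlier work gives partial answers. For Lipschitz average costs on a shift space, periodic orbits approach the optimum faster than any power of the period, and this rate is sharp [5], see also [6]. The examples there are general functions of the symbol sequence, and are not given as outputs of finite–dimensional linear plants. Contractions with switching can have aperiodic attractors, but generic ones are asymptotically periodic [7]. For the scalar map $x\mapsto\lambda x+\delta \bmod 1$, an irrational rotation number even requires a transcendental parameter [8]. One could therefore hope that rational data always admit an optimal cycle.

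Undecidability is known for several related problems: reachability of linear systems whose control set is a union of affine subspaces [9], topological properties of self–affine sets generated by maps with different linear parts [10], and global stability of linear MPC [11]. These results do not cover a single Schur stable matrix driven by finitely many inputs.

For this class we give, to our knowledge, the first rational plants without an optimal limit cycle, and we prove that the existence of such a cycle is undecidable. We also show that for the amplifier of [3] at 6 A, no switching sequence has a smaller sampled ripple than the cycle of period six.

Two ingredients are borrowed. The last–nonzero–digit sequence, and the use of two coprime bases to store a two–dimensional computation, come from Aanderaa and Lewis [12] and from Greenfeld and Tao [13]. Lexicographic comparison with a self–similar sequence is familiar from expansions in non–integer bases [14]. The new step is to enforce such a hierarchy with rational stable filters, by comparing the input history with a dilated copy of itself.

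## II. PRELIMINARIES

The indicator of a condition is denoted by $\mathbf 1[\cdot]$, and $z^-=\max(-z,0)$. For integers $q\ge2$ and $n\ne0$, $v_q(n)$ is the largest $s$ with $q^s\mid n$. We consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad u(k)\in\{0,1\}^2, \tag{1}$$
with scalar output and tracking error $e=y-y_{ref}$. A *rational plant* is a tuple $(A,B,C,y_{ref})$ with rational entries and $A$ Schur stable. A *limit cycle* is a periodic input together with its unique periodic state trajectory.

### A. Steady–state criteria

The mean absolute error, the peak error and the ripple are
$$J_{av}=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|e(k)|,\qquad J_{pk}=\limsup_{k\to\infty}|e(k)|,$$
$$J_{pp}=\limsup_{k\to\infty}y(k)-\liminf_{k\to\infty}y(k).$$
Since a constant input has no ripple, we set $J_{pp}=\infty$ unless the time average of $e$ tends to zero. On a limit cycle, $J_{av}$ is the design criterion of [3].

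Below, $J$ stands for any of the three criteria, and $J^*$ is its infimum over all inputs. By stability, $J$ depends neither on the initial state nor on an initial segment of the input. We may thus extend inputs to all $k\in\mathbb Z$ and work with the bounded solution of (1).

### B. Problem formulation

For a given period, the best limit cycle can be found by enumeration. The first problem is whether some period attains $J^*$. The second is whether this can be decided from the plant data.

## III. MAIN RESULTS

### A. Encoding linear inequalities in a plant with two switches

Call a sequence *stable rational* if it is the impulse response of a Schur stable system with rational matrices. This class contains the finitely supported rational sequences, and $(\lambda^i)_{i\ge0}$ for rational $|\lambda|<1$. It is effectively closed under rational linear combinations, delays, multiplication by a rational periodic sequence, and insertion of a fixed number of zeros between consecutive terms.

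Let $a=(a_n)_{n\in\mathbb Z}$ be a sequence of letters from a finite alphabet. The index $n$ will run backwards in time. A *test* is a function
$$F(a,n)=\theta+\sum_{i\ge0}f_i(a_{n+i}),$$
where $\theta\in\mathbb Q$ and $(f_i(c))_{i\ge 0}$ is stable rational for each letter $c$. For a finite system of tests, the *violation* of $a$ is
$$V(a)=\sup_n\max_F F(a,n)^-.$$
We call $a$ *admissible* if $V(a)=0$. Let $V_p$ be the least violation among sequences of period at most $p$.

The notation "$a_n=c\Rightarrow F\ge0$" stands for the test $F+M_F\mathbf 1[a_n\ne c]$, with a rational $M_F\ge\sup|F|$. Finally, put $J^0=1/2,\ 1,\ 2$ for $J=J_{av},\ J_{pk},\ J_{pp}$, respectively.

**Lemma III.1.** From any system of tests one can compute a rational plant and $\gamma>0$ such that, for each criterion:

(a) Every input satisfies $J\ge J^0$.

(b) Every sequence $a$ yields an input with $J\le J^0+2V(a)$. This input is periodic if $a$ is periodic.

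(c) $J^*=J^0$ if and only if an admissible sequence exists.

(d) Every limit cycle of period $p$ satisfies $J\ge J^0+\gamma p^{-1}\min(1,V_p)$.

If only the constants $\theta$ vary, within a given bounded range, then $A$, $B$ and $y_{ref}$ can be kept fixed.

*Proof. Step 1: binary letters.* Number the letters $1,\dots,b-4$. Code the letter $c$ by the block $110\,\mathbf e_c\,0$ of length $b$, where $\mathbf e_c$ is the $c$th unit word. In a concatenation of blocks, $11$ occurs exactly at the block starts. Hence a binary sequence $\omega$ is a concatenation if and only if each of its windows of length $2b$ occurs in some concatenation.

Exclude each other word of length $2b$ by the test "Hamming distance to this word, minus one". Replace each original test by
$$\theta+\sum_{i\ge0}\sum_c f_i(c)\,\omega_{n+bi+2+c}+M'(2-\omega_n-\omega_{n+1}),$$
where $M'$ bounds the absolute value of the preceding terms on all binary sequences. The code of $a$ then has violation $V(a)$, and a sequence that is not a concatenation has violation at least $1$.

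Add the zero test, and scale all tests by a rational $\gamma\in(0,1]$ so that their absolute values are at most $1$. Denote them by $F_0,\dots,F_{L-1}$, with weights $f_{l,i}$, and absorb the constants into $f_{l,0}$.

*Step 2: the plant.* Let $P=4L$ and label the switches by $c\in\{0,1\}$. For $i\ge0$ and $0\le l<L$, prescribe the four Markov parameters $CA^jB_c$, $j=Pi+4l,\dots,Pi+4l+3$, to be
$$f_{l,i}(c)\,(1,-1,-1,1)+\mathbf 1[i=0]\,\big((0,0,1,-1)+M(1,1,1,1)\big). \tag{2}$$
Set $y_{ref}=M$. The sequences (2) are stable rational, so they define a rational plant. The constants $\theta$ affect only the first $P$ Markov parameters. These can be realized by fixed delay lines whose taps are entries of $C$.

Call an input component equal to one a *pulse*, and let $\mu(k)$ count the pulses at times $k-P,\dots,k-1$. The three parts of (2) give
$$e(k)=w(k)+o(k)+M(\mu(k)-1).$$
Both $w$ and $o$ have zero time average. Since $(1,-1,-1,1)$ is the convolution of $(1,-2,1)$ and $(1,1)$, we can write $w(k)=w'(k)+w'(k-1)$ with $w'$ bounded. Choose a rational $W\ge1$ that bounds $|w'|$ and $|w+o|$ for all inputs, and put $M=10W$. All these choices can be made uniformly for bounded $\theta$.

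Call $k$ *regular* if $\mu(k)=1$. If all times are regular then, after a time shift, there is exactly one pulse at each time $-Pn-1$, on some switch $\omega_n$, and there are no others. By (2), the errors at times $-Pn+4l,\dots,-Pn+4l+3$ are
$$(F,\,-F,\,1-F,\,F-1),\qquad F=F_l(\omega,n). \tag{3}$$
This quadruple has mean zero and mean absolute value $1/2+F^-$. Because the zero test is present, $J_{pk}=1+\limsup F^-$ and $J_{pp}=2J_{pk}$, with the upper limit taken along the successive quadruples. This proves (b).

*Step 3: arbitrary inputs.* At a regular time $k$, let $k-1-\rho(k)$ be the time of the unique counted pulse. Define
$$\Delta(k)=\begin{cases}|e(k)|-(-1)^{\rho(k)}e(k),&k\text{ regular},\\ 1,&\text{otherwise}.\end{cases}$$
Then $0\le\Delta\le2W$, and on (3) the values of $\Delta$ are $(2F^-,2F^-,0,0)$. With $\bar\Delta$ the upper time average of $\Delta$, we claim that
$$J\ge J^0+\bar\Delta. \tag{4}$$

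On an interval $I$ of regular times, $\rho$ increases by one modulo $P$ at each step. Thus $(-1)^\rho o$ repeats the pattern $0,0,1,1$, and the sum of $(-1)^\rho w$ telescopes. It follows that
$$\sum_I|e|\ge|I|/2+\sum_I\Delta-(1+2W).$$
At an irregular time, $|e|\ge9W\ge1/2+\Delta+(1+2W)$, which covers the loss on the preceding regular interval. This proves (4) for $J_{av}$.

If there are infinitely many irregular times $k\ge0$, then $J_{pk}\ge9W$. If moreover $J_{pp}$ is finite, then $\mu$ has average one, so it is not eventually constant and $J_{pp}\ge M-2W=8W$. Both bounds imply (4). If there are only finitely many, change the past so that all times are regular. This affects neither $J$ nor $\bar\Delta$, and (4) follows from (3). Hence (a) holds.

Suppose that $J^*=J^0$. By (4), there are inputs with arbitrarily long windows on which the sum of $\Delta$ is arbitrarily small. Each $\Delta(k)$ is continuous in the input for the product topology. Centering the windows and using compactness gives an input with $\Delta\equiv0$. All its times are regular and all tests are nonnegative, so it codes an admissible sequence. Together with (b), this proves (c).

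Finally, a limit cycle of period $p$ either has an irregular time in each period, or comes from a binary sequence of period at most $p$. In both cases $\Delta\ge\gamma\min(1,V_p)$ at least once per period, and (4) gives (d). ∎

### B. A system of tests without periodic solutions

Fix an integer $q\ge6$ and the alphabet $\{1,\dots,q-1\}$. Define the last–nonzero–digit sequence by
$$t_n=\big(n/q^{v_q(n)}\big)\bmod q\quad(n\ne0),\qquad t_0=1.$$
Then $t_{qi}=t_i$, and $t_{n+i}=t_i$ whenever $q^s\mid n$ and $q^s\nmid i$.

Call an index $n$ *$s$–aligned* in $a$ if $a_{n+i}=t_i$ for all $i\in\mathbb Z$ with $q^s\nmid i$. Every index is $0$–aligned. If $n$ is $s$–aligned, so is every index in $n+q^s\mathbb Z$.

For letters $c,j$ with $c+j\ne q$, let $\alpha=\alpha_{c,j}$ equal $0$ at $j$, $1$ at $(c+j)\bmod q$, and $-1$ at all other letters. Put
$$F_{c,j}(a,n)=\sum_{\substack{i\ge1\\ i\equiv j\ (\mathrm{mod}\ q-1)}}2^{-i}\big(\alpha(a_{n+i})-\alpha(\tilde a_{n,i})\big),\qquad
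\tilde a_{n,i}=\begin{cases}i\bmod q,&q\nmid i,\\ a_{n+i/q},&q\mid i.\end{cases}$$
This is a test. Indeed, the subtracted terms with $q\nmid i$ sum to a rational constant, and the other subtracted terms are $2^{-qi'}\alpha(a_{n+i'})$ with $i'\equiv j \pmod{q-1}$. Let $\mathcal S_q$ be the system
$$a_n=c\ \Rightarrow\ F_{c,j}(a,n)\ge0\qquad(c+j\ne q).$$

**Lemma III.2.** If $n$ is $s$–aligned in $a$, then
$$F_{c,j}(a,n)=2^{-jq^s}\big(\alpha(a_{n+jq^s})+\eta\big),\qquad|\eta|\le2/31. \tag{5}$$
Moreover, $\mathcal S_q$ has the following properties.

(a) The sequence $t$ is admissible, and there are periodic sequences with arbitrarily small violation.

(b) If $S\ge0$ is an integer and $V(a)<2^{-q^S}$, then $a$ has an $S$–aligned index, and every period of $a$ is divisible by $q^S$.

*Proof.* Let $n$ be $s$–aligned. If $q^s\nmid i$, then $a_{n+i}=\tilde a_{n,i}=t_i$, so the term with index $i$ vanishes. Since $q\equiv1\pmod{q-1}$, the remaining indices are $q^s(j+(q-1)m)$, $m\ge0$. At the first of them, $\tilde a_{n,i}=j$. Relative to $2^{-jq^s}$, the others contribute at most $2\sum_{m\ge1}32^{-m}=2/31$. This proves (5).

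(a) An index $n\ne0$ is $s$–aligned in $t$ for $s=v_q(n)$. For $c=t_n$ we have $t_{n+jq^s}=(c+j)\bmod q$, so
$$F_{c,j}(t,n)\ge\tfrac12\,2^{-jq^{v_q(n)}}. \tag{6}$$
The index $0$ is $s$–aligned for every $s$, so $F_{c,j}(t,0)=0$. Thus $t$ is admissible.

Now replace $t_n$ by $1$ at all multiples of $q^S$. The resulting sequence has period $q^S$, and each of its windows of length $q^S$ occurs in $t$. Since the weights of the tests are summable, its violation tends to zero as $S\to\infty$.

(b) We proceed by induction. Let $n$ be $s$–aligned with $s<S$, and put $\beta_m=a_{n+mq^s}$. By (5), an occurrence of $\alpha_{\beta_m,j}(\beta_{m+j})=-1$ would give
$$V(a)\ge\tfrac{29}{31}2^{-(q-1)q^s}\ge2^{-q^S}.$$
Hence $\beta_{m+j}\in\{j,(\beta_m+j)\bmod q\}$ whenever $\beta_m+j\ne q$. In terms of the *phase* $\pi_m=m-\beta_m\in\mathbb Z/q\mathbb Z$, this says that for $m<m'<m+q$,
$$\pi_m\equiv m'\quad\text{or}\quad\pi_{m'}\equiv m\quad\text{or}\quad\pi_{m'}=\pi_m. \tag{7}$$

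Among four consecutive indices, two have equal phases. Otherwise, take $m'$ to be the last of the four. Each of the first two alternatives in (7) could then hold for at most one of its three predecessors, and the third for none.

So let $m_1<m_2\le m_1+3$ have a common phase $\pi$, and let $m_3$ be the first index after $m_2$ with $m_3\not\equiv\pi$. Then $m_3\le m_2+2<m_1+q$. Applying (7) to both $m_1$ and $m_2$ gives
$$\pi_{m_3}\in\{m_1,\pi\}\cap\{m_2,\pi\}=\{\pi\}\pmod q.$$
Repeating the argument with $(m_2,m_3)$ shows that every later index $m\not\equiv\pi$ has phase $\pi$. We can start arbitrarily far to the left, and the phases obtained from different starts agree at large indices. Therefore $\beta_m=(m-\pi)\bmod q$ for all $m\not\equiv\pi$. For an integer representative of $\pi$, the index $n+\pi q^s$ is thus $(s+1)$–aligned.

Finally, let $n$ be $S$–aligned, and suppose that $p=q^sp'$ is a period with $s<S$ and $q\nmid p'$. Choose $j\in\{1,2\}$ with $q\nmid j+p'$. Then $a_{n+jq^s}=j$, whereas $a_{n+jq^s+p}=(j+p')\bmod q\ne j$, a contradiction. ∎

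### C. Plants without an optimal limit cycle

**Theorem III.3.** For every integer $r\ge1$ there are a rational plant and $\kappa>0$ such that one aperiodic input attains $J^*=J^0$ for all three criteria, while every limit cycle of period $p$ satisfies
$$J\ge J^*+\exp(-\kappa p^{1/r})$$
for each of them. The infimum of $J$ over limit cycles equals $J^*$ and is not attained.

*Proof.* Choose pairwise coprime $q_1,\dots,q_r\ge6$, with product $Q$. Use letters with $r$ components, impose $\mathcal S_{q_l}$ on component $l$, and apply Lemma III.1. By Lemma III.2(a), the value $J^0$ is attained, and it is approached by limit cycles.

Let $a$ have period at most $p$, and put $Z=(Qp)^{1/r}$. Define $S_l$ by $q_l^{S_l}\le Z<q_l^{S_l+1}$. If $V(a)<2^{-Z}$, then by Lemma III.2(b) the period is divisible by
$$\prod_l q_l^{S_l}>Z^r/Q=p,$$
which is impossible. Hence $V_p\ge2^{-Z}$. Lemma III.1(d) gives $J-J^*\ge\gamma p^{-1}2^{-(Qp)^{1/r}}$, which implies the stated bound. In particular, no optimal input is eventually periodic. ∎

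On these plants, a hard output constraint can reverse the comparison between the two controllers studied in [3].

**Corollary III.4.** Impose $|e|\le1$ on a plant constructed above. No trajectory satisfies this constraint at all times and converges to a limit cycle. However, there is an initial state from which standard FCS–MPC with this constraint, any weights and any horizon $N\ge bP$ remains feasible and attains $J^*$ for all three criteria.

*Proof.* The first assertion holds because every limit cycle has $J_{pk}>1$.

For the second, start on the optimal trajectory just after the letter with index $0$ has been applied. Assume that the controller has followed this trajectory so far. Its continuation is feasible, and we show that every feasible prediction has the same first move.

All predicted times must be regular, which fixes the pulse times. The horizon covers all tests of the block in progress, whose letter index is some $n<0$. By (3) and Step 1 of Lemma III.1, this block must code a letter that passes its tests. Suppose that a component $c$ of this letter differs from $t_n$. Choose $j\notin\{q-c,q-t_n\}$ and $s=v_q(n)$. The function $F_{c,j}(\cdot,n)$ reads only letters already applied, and $\alpha_{c,j}(t_{n+jq^s})=-1$. It is therefore negative by (5), a contradiction. ∎

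The corollary requires an exact initial state, and it makes no robustness claim.

### D. Undecidability of limit cycle design

We first encode a computation. Fix a Turing machine with an undecidable halting problem. We may assume that it starts at cell $0$, moves its head at most once every two steps, and stays in place after halting.

Fix an input word. For $X,Y\ge-1$ with $X+Y\ge-1$, let $T(X,Y)\in\{0,\dots,K\}$ code the contents of cells $X-Y$ and $X-Y+1$ at time $X+Y+1$, including the head state if present. These two cells are determined by four adjacent cells one step earlier. Thus there is a fixed map $\Phi:\{0,\dots,K\}^2\to\{0,\dots,K\}$ with
$$T(X,Y)=\Phi\big(T(X-1,Y),T(X,Y-1)\big),\qquad X,Y\ge0.$$
Because the head is slow, the boundary sequences $T(X,-1)$ and $T(-1,Y)$ are blank from a computable index on.

A *data letter* is a pair $z=(z^{(6)},z^{(7)})\in\{0,\dots,K\}^2$. It is *halting* if $\Phi(z)$ contains the halting state. For $i\ne0$ put
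$$d_i=\big(T(X-1,Y),T(X,Y-1)\big),\qquad X=v_6(i),\quad Y=v_7(i),$$
and let $d_0=d_1$. The machine halts if and only if some $d_i$ with $i\ge1$ is halting. Since $6$ and $7$ are coprime,
$$d_i^{(q)}=\Phi(d_{i/q})\qquad\text{for }q\in\{6,7\},\ q\mid i,\ i\neq0. \tag{8}$$

Let $\nu=1/(256K)$. For a data sequence $z$ and $q\in\{6,7\}$, define
$$D_q(z,n)=\sum_{i\ge1}\nu^iz^{(q)}_{n+i}-\sum_{i\ge1}\nu^{qi}\Phi(z_{n+i})-\sum_{i\ge1,\ q\nmid i}\nu^id_i^{(q)}.$$
The last sum involves only boundary values, so its coefficients are periodic in $i$. It is thus a computable rational number in $[0,1]$. Hence $D_q$ is a test, and the input word affects only its constant.

Let $h(n)$ be the least $i\ge1$ with $z_{n+i}\ne d_i$, or $\infty$ if there is none. By (8), the coefficient of $\nu^i$ in $D_q$ equals $z^{(q)}_{n+i}-d^{(q)}_i$ for $i\le h(n)$. All coefficients are integers of modulus at most $K$. Consequently, with $\nu^\infty=0$,
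$$\tfrac12\nu^{h(n)}\le\max_{q\in\{6,7\}}|D_q(z,n)|\le2K\nu^{h(n)}. \tag{9}$$

**Theorem III.5.** For each question below there are fixed rational $A$, $B$ and $y_{ref}$, with $A$ Schur stable, such that for each of the three criteria the question is undecidable from the rational matrix $C$:

(i) Under the promise that $J^*=J^0$, does some limit cycle attain $J^*$?

(ii) Is $J^*\le J^0$?

*Proof.* In both parts we construct a system of tests in which only bounded constants depend on the input word, and apply Lemma III.1.

(i) Use letters $(a_n,z_n,\varphi_n)$, consisting of a letter of $\mathcal S_6$, a data letter and a flag $\varphi_n\in\{0,1\}$. Put
$$H(n)=\sum_{i\ge1}\nu^i\mathbf 1[z_{n+i}\text{ is halting}],\qquad R(n)=\sum_{i\ge1}\nu^i\varphi_{n+i}.$$
For every test $G$ of $\mathcal S_6$, both signs and $q\in\{6,7\}$, impose
$$G+H\ge0,\qquad G+R\ge0,\qquad\varphi_n=1\Rightarrow H/8\pm D_q\ge0.$$
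Taking $a=t$ and no flags gives an admissible sequence, so $J^*=J^0$. By Lemma III.1(b) and (d), it remains to show that a periodic admissible sequence exists exactly when the machine halts.

Suppose that such a sequence exists. By Lemma III.2(b), some $G$ is negative at some index. There $H$ and $R$ are positive, so halting letters and flags both occur, and they recur periodically. Take a flagged index $n$, and let $\ell\ge1$ be least such that $z_{n+\ell}$ is halting. Then $H(n)\le2\nu^\ell$, and (9) gives $\nu^{h(n)}/2\le\nu^\ell/4$. Hence $h(n)>\ell$, so $d_\ell=z_{n+\ell}$ is halting.

Conversely, let $d_\ell$ be halting, with $\ell\ge1$. Let $z$ be $\ell$–periodic with $z_i=d_i$ for $1\le i\le\ell$, and flag the multiples of $\ell$. Then $H,R\ge\nu^\ell$ everywhere. At a flagged index, $h(n)\ge\ell+1$, so $|D_q|\le\nu^\ell/128\le H/8$. By Lemma III.2(a), there is a periodic $a$ whose violation of $\mathcal S_6$ is at most $\nu^\ell$. The resulting sequence is periodic and admissible.

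(ii) Use letters $(a_n,a'_n,z_n)$ in which the data letter is not halting. Impose $\mathcal S_6$ on $a$ and $\mathcal S_7$ on $a'$. With superscripts indicating the base, impose also
$$(a_n,a_n')=(c,c')\ \Rightarrow\ F^{(6)}_{c,j}+F^{(7)}_{c',j'}\pm D_q\ge0 \tag{10}$$
for all allowed $c,j,c',j'$, both signs and $q\in\{6,7\}$. By Lemma III.1(a) and (c), it suffices to show that an admissible sequence exists exactly when the machine does not halt.

If it does not halt, take $(t^{(6)},t^{(7)},d)$. At $n=0$ all terms of (10) vanish. For $n\ne0$, put $\ell=\min(6^{v_6(n)},7^{v_7(n)})$. For $1\le i<\ell$, the integers $n+i$ and $i$ have the same two valuations, so $h(n)\ge\ell$. By (9) and (6),
$$|D_q|\le2K\nu^\ell\le2\cdot2^{-8\ell}\le\tfrac12\,2^{-6\ell}\le F^{(6)}_{c,j}+F^{(7)}_{c',j'}.$$
The sequence is therefore admissible.

Conversely, take an admissible sequence. For every $S$, Lemma III.2(b) and the Chinese remainder theorem provide an index $n$ that is $S$–aligned in both $a$ and $a'$. There (5) and (10) give $|D_q|\le4\cdot2^{-6^S}$. By (9), $h(n)$ takes arbitrarily large values. Thus every $d_i$ with $i\ge1$ occurs in $z$, and none of them is halting. ∎

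For a given period, the best cycle can be computed in exact arithmetic. Part (i) therefore shows that no computable function of the plant data bounds the shortest optimal period, over the plants that have one. Taking $J=J_{pk}$ also shows that one cannot decide whether some limit cycle satisfies the constraint $|e|\le1$. Hence no algorithm decides whether the feasibility assumption of [4] can be met by a suitable choice of the period.

## IV. APPLICATION TO POWER AMPLIFIERS

Although there is no general stopping rule for the search over periods, one can exist for a particular plant. We give one for the amplifier of [3].

### A. Model

The parameters are $V_{bus}=360$ V, $L=44\,\mu$H, $C=0.4\,\mu$F, $R=62.2\,\mu\Omega$, $L_m=20$ mH and $R_m=10\,\Omega$. The output current depends on the two switches only through $u_d=S_p-S_n\in\{-1,0,1\}$. Subtracting the equations of the two power stages gives the stable transfer function
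$$\frac{V_{bus}(1+RCs)}{(L_ms+R_m)(LCs^2+RCs+1)+2Ls(1+RCs)},$$
whose static gain is exactly $36$ A. Let $\zeta$ be the unit delay and measure $y$ in mA. Zero–order–hold discretization at 400 kHz yields
$$(1-2.653\zeta+2.652\zeta^2-0.999\zeta^3)\,y=(2.616\zeta+10.272\zeta^2+2.614\zeta^3)\,u_d. \tag{11}$$
Each rounded coefficient has an error of at most $0.001$, and the estimates below allow for this.

The cycle found in [3] for $y_{ref}=6$ A is
$$u_d=(1,-1,1,0,0,0), \tag{12}$$
with a sampled ripple of $2.6153$ mA.

### B. Lower bound on the ripple

**Theorem IV.1.** Consider any initial state and any switching sequence for which the time average of the sampled output tends to $6$ A. If $J_{pp}\le2.8$ mA, then $u_d$ eventually repeats (12). Consequently, (12) attains $J_{pp}^*$.

*Proof.* Put $\Pi=1+2\zeta+2\zeta^2+\zeta^3$ and $\sigma=\Pi u_d$. The average of $u_d$ is $1/6$, so the integer sequence $\sigma$ has average $1$.

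Multiply (11) by $(-1+4\zeta-\zeta^2)\Pi$. The coefficients acting on $y$ become
$$(-1,\ 4.653,\ -2.958,\ -1.962,\ -0.003,\ 1.959,\ 2.962,\ -4.650,\ 0.999),$$
and those acting on $\sigma$ are
$$(-2.616,\ 0.192,\ 35.858,\ 0.184,\ -2.614).$$
Including rounding errors, the absolute values in the first list sum to at most $21.2$. In the second list, the central entry exceeds the sum of the other absolute values by at least $30.2$. Since $\operatorname{osc}=\limsup-\liminf$ is a shift–invariant seminorm on bounded sequences,
$$30.2\operatorname{osc}\sigma\le21.2\operatorname{osc}y\le21.2\cdot2.8.$$
Hence $\operatorname{osc}\sigma<2$, and $\sigma$ eventually takes at most two consecutive integer values. As its average is $1$, it equals $1$ on a set of density one, and thus on arbitrarily long intervals.

Consider a long interval of this kind. Because $\Pi=(1+\zeta)(1+\zeta+\zeta^2)$, the input there is the sum of a $2$–periodic and a $3$–periodic sequence, and its sum over six samples is $1$. Both summands can be taken integer valued. Neither is constant, since that sum would then be divisible by $2$ or by $3$. Every pair of their values occurs together, and $u_d$ has a range of at most $2$, so each summand has range exactly $1$. The sum condition now forces $u_d$ to be the indicator of a class modulo $2$ minus the indicator of a class modulo $3$. This is a shift of (12).

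Suppose that $\sigma\ne1$ infinitely often. Then arbitrarily long stretches of (12) end at times $k\to\infty$ at which $u_d(k)$ departs from the cycle. Let $\bar y$ be the periodic output of the cycle in the corresponding phase. By stability, $y-\bar y$ tends to zero at the ends of these stretches. Hence all values of $\bar y$ lie in $[\liminf y,\limsup y]$.

By (11), the first two Markov parameters satisfy $0<g_1<2.62$ and $g_2>17.2$. The input differs from the cycle by at least $1$ at time $k$, and by at most $2$ at time $k+1$. Therefore
$$|y(k+2)-\bar y(k+2)|\ge g_2-2g_1-o(1)>11.9$$
for sufficiently long stretches. This contradicts $J_{pp}\le2.8$. Thus $\sigma=1$ eventually, which completes the proof. ∎

## V. CONCLUSIONS

Stability and rational data do not guarantee that a plant with two switches has an optimal limit cycle, and the existence of such a cycle is undecidable at a fixed state dimension. Both statements hold for the mean absolute error, the peak error, and the ripple at zero mean error. They do not preclude approximately optimal cycles, and they leave open plants of low order, plants with a single switch, and the mean square criterion. For the amplifier of [3] at 6 A and 400 kHz, no other period or controller reduces the sampled ripple below that of the cycle of period six.
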